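# A bypass proof of the necessary conditions of optimality for water utilization systems with multiple contaminants

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the optimality conditions of Savelski and Bagajewicz (Chem. Eng. Sci. 58 (2003) 5349) for multicomponent water allocation. The setting is theirs: fixed loads, contaminant-free fresh water and unrestricted connections between processes. In every network of minimum fresh water consumption, a process that discharges water to treatment satisfies key component monotonicity. If that process also takes fresh water, some component leaves it at its maximum concentration. Examples show that neither hypothesis of the second statement can be dropped. However, any optimal network can be converted into another in which both conditions hold at all processes at once. Everything follows from one mass balance for a bypass.

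*Keywords:* Water allocation; Wastewater minimization; Optimality conditions; Bypass

## 1. Introduction

Refineries and chemical plants can save fresh water by feeding the effluent of one process to another. Takama et al. (1980) posed the choice of these connections as an optimization problem, and Wang and Smith (1994) developed targeting and design methods for it. The contaminant balances are bilinear, so it is useful to know in advance which concentrations an optimal network can have.

Savelski and Bagajewicz (2000) obtained conditions of this kind for one contaminant, and later extended them to several (Savelski and Bagajewicz, 2003). The latter paper, called SB below, has three theorems: monotonicity of key components, maximum outlet concentration for head processes, and maximum outlet concentration for intermediate processes. Each has its own argument. The third splits into cases according to which limit is reached first, and the three together take more than 120 numbered equations. Much of this effort goes into restoring feasibility downstream of the process being changed. The present author knows of no simpler earlier proof.

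The proof given here leaves nothing to restore. If a process can run on part of its feed, the rest is led around it and remixed with its effluent. The mixture has exactly the flowrate and composition of the old effluent. Any bypassed fresh water that would then go straight to treatment is saved.

Bypassing and remixing is an established design device (Wang and Smith, 1994), and SB also reroute precursor water around a process. Their Eqs. (37) and (38), obtained by solving the balances of a key and an auxiliary component, are a special case of the saving and the split in Lemma 1 below. They also observe in that case that the receivers' inlet concentrations do not change. The contribution here is to apply the proportional split to an arbitrary part of the feed, fresh water included. One check then gives all three theorems. No result of SB is assumed.

One point about the statements needs care. Theorem 3 of SB is worded for every intermediate process, but their abstract restricts it to fresh water users, and their corollaries exempt total wastewater providers as degenerate. Without these two restrictions the statement is false, as the examples below show. Theorem 3 here proves it for every optimal network under exactly these restrictions. Theorem 4 covers all remaining processes by passing to an equivalent optimum. A separate corollary of SB on inlet concentrations is not treated.

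Section 2 states the problem. Section 3 proves the lemma and the conditions, and ends with the examples.

## 2. Problem statement

There are $n$ processes and finitely many contaminants, or components. Loads and concentrations are vectors indexed by component, and vector inequalities hold componentwise. Process $j$ has a fixed load $L_j\ge 0$ with $L_j\ne0$, inlet limits $A_j\ge0$ and outlet limits $B_j>0$.

A *source* $i$ is a process or the fresh water supply $w$, whose concentration is $C_w=0$. A *destination* $r$ is a process or the discharge to treatment $d$, which accepts any stream. A network consists of flowrates $F_{i,r}\ge0$ and process outlet concentrations $C_j\ge0$. No process feeds itself and $F_{w,d}=0$. All other connections are allowed.

The network is *feasible* if every process $j$ satisfies

$$F_j:=\sum_i F_{i,j}=\sum_r F_{j,r},\tag{1}$$

$$F_jC_j=L_j+\sum_iF_{i,j}C_i,\tag{2}$$

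$$I_j:=C_j-L_j/F_j\le A_j,\qquad C_j\le B_j.\tag{3}$$

Here $I_j$ is the inlet concentration. Since $L_j\neq0$, Eq. (2) forces $F_j>0$. A feasible network is *optimal* if it minimizes the fresh water consumption $W=\sum_jF_{w,j}$. Cycles through several processes may be either allowed or forbidden; the proofs cover both conventions.

**Definitions.** The terms follow SB.

- The *precursors* of $j$ are the processes that feed it, and its *receivers* are the processes that it feeds.
- A *head process* has no precursors. An *intermediate process* has both precursors and receivers.
- Process $j$ is a *fresh water user* if $F_{w,j}>0$.
- Process $j$ *discharges* if $F_{j,d}>0$. This includes partial wastewater providers and terminal processes. Otherwise it is a *total wastewater provider*.
- If $j$ has precursors, $F_{P_j}$ and $C_{P_j}$ are the flowrate and concentration of the combined stream they send to $j$.

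A *key component* of $j$ is any component $s$ that attains the maximum in

$$G_j=\max_s \frac{L_{j,s}}{B_{j,s}}.$$

Thus $G_j>0$ is the least flowrate on which $j$ can run with fresh water alone. Finally, call $j$ *saturated* if $C_{j,s}=B_{j,s}$ for at least one component $s$.

## 3. Necessary conditions of optimality

In a feasible network, a *sufficient feed* for process $j$ is a choice of flowrates $0\le x_i\le F_{i,j}$, with total $X=\sum_i x_i>0$, on which $j$ meets its own limits:

$$\sum_i x_iC_i\le XA_j,\qquad L_j+\sum_i x_iC_i\le XB_j.$$

**Lemma 1** (Bypass). *Given a feasible network and a sufficient feed $x$ for process $j$, there is a feasible network in which $j$ receives exactly $x$ and the fresh water consumption is*

$$W'=W-(F_{w,j}-x_w)\,\frac{F_{j,d}}{F_j}\le W.\tag{4}$$

*Every other process keeps its outlet concentrations, and also keeps its feed unless it was a receiver of $j$. If the original network has no cycles, neither has the new one.*

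**Proof.** Let $y_i=F_{i,j}-x_i$ be the unused flows, and let $p_r=F_{j,r}/F_j$ be the fractions in which $j$ divides its effluent. Divide the new effluent and each unused flow in these same fractions:

$$F'_{i,j}=x_i,\qquad F'_{j,r}=p_rX,\qquad F'_{i,r}=F_{i,r}+p_ry_i\qquad(i,r\ne j).$$

Put $C'_j=(L_j+\sum_ix_iC_i)/X$ and keep all other outlet concentrations. Process $j$ satisfies (1)–(3) because $x$ is sufficient. Every other source delivers the same total as before, because $\sum_rp_r=1$. In place of its old stream from $j$, a destination $r\neq j$ receives the water and contaminant flows

$$p_r\Big(X+\sum_iy_i\Big)=F_{j,r},\qquad p_r\Big(XC'_j+\sum_iy_iC_i\Big)=F_{j,r}C_j,$$

by (1) and (2). These are the old amounts, so (1)–(3) still hold at every other process.

It remains to remove the two kinds of excluded stream that may have appeared. The stream $w\to d$ has flowrate $p_dy_w$. Closing it affects no process and gives (4).

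A stream $i\to i$ appears if $i$ was both a precursor and a receiver of $j$. Deleting it removes equal terms from both sides of (1) and (2), so $C_i$ is unchanged. The flowrate $F_i$ falls, but stays positive by (2). Hence $I_i=C_i-L_i/F_i$ cannot rise, and (3) still holds.

Finally, only destinations with $p_r>0$ have their feeds changed. Each new connection $i\to r$ shortcuts an old path $i\to j\to r$, so a network without cycles acquires none. □

**Theorem 1** (Monotonicity of key components). *In an optimal network, every process $j$ that discharges satisfies $F_{w,j}\le G_j$. If it has precursors, then $C_{j,k}\ge C_{P_j,k}$ for every key component $k$ of $j$.*

**Proof.** If $F_{w,j}>G_j$, then

$$x_w=G_j,\qquad x_i=0\quad(i\ne w)\tag{5}$$

is a sufficient feed. Since $F_{j,d}>0$, Eq. (4) gives $W'<W$, contrary to optimality. Hence $F_{w,j}\le G_j$.

For a key component, $L_{j,k}=G_jB_{j,k}$. Therefore (2) and (3) give

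$$F_{P_j}\,(C_{j,k}-C_{P_j,k})=L_{j,k}-F_{w,j}C_{j,k}\ \ge\ (G_j-F_{w,j})\,B_{j,k}\ \ge\ 0.\qquad\square\tag{6}$$

**Theorem 2** (Maximum concentration for head processes). *In an optimal network, every key component of a head process that discharges leaves at its maximum concentration.*

**Proof.** Here $F_j=F_{w,j}\le G_j$ by Theorem 1. For a key component $k$,

$$B_{j,k}\ \ge\ C_{j,k}=L_{j,k}/F_j\ \ge\ L_{j,k}/G_j=B_{j,k}.\qquad\square\tag{7}$$

**Theorem 3** (Maximum concentration for intermediate and other processes). *In an optimal network, every fresh water user that discharges has at least one component at its maximum outlet concentration.*

**Proof.** Suppose that $j$ is not saturated. Then $F_j(B_{j,s}-I_{j,s})>L_{j,s}$ for every $s$. Scale all its inlet streams by a common factor:

$$x_i=tF_{i,j},\qquad t=\max_s\frac{L_{j,s}}{F_j(B_{j,s}-I_{j,s})}\in(0,1).\tag{8}$$

The inlet concentration remains $I_j$. The outlet concentration becomes $I_j+L_j/(tF_j)\le B_j$, with equality for a component attaining the maximum in (8). The feed is therefore sufficient, and by (4) it saves

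$$(1-t)\,F_{w,j}F_{j,d}/F_j>0.$$

This contradicts optimality. □

When the saving in (4) is zero, the same two feeds lead to equivalent solutions. This is the degeneracy noted by SB, and it can be removed at all processes simultaneously.

**Theorem 4** (Equivalent solutions). *Any feasible network can be converted, by at most $2n$ bypasses and without increasing $W$, into a feasible network in which*

1. *every process has at least one component at its maximum outlet concentration;*
2. *every head process has all its key components at their maximum outlet concentrations;*
3. *every process with precursors satisfies $C_{j,k}\ge C_{P_j,k}$ for all its key components $k$.*

*In particular, every optimal network can be replaced by an optimal network with these properties.*

**Proof.** Visit each process once and, if it is not saturated, apply Lemma 1 with feed (8). This saturates it and changes no other outlet concentration. After at most $n$ bypasses, property 1 holds.

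Next, as long as some process has $F_{w,j}>G_j$, apply Lemma 1 with feed (5). That process becomes a head process with $F_{w,j}=G_j$. It is still saturated, so property 1 persists. Since it is now a receiver of no process, later bypasses do not change its feed, and it is never chosen again. After at most $n$ such steps, $F_{w,j}\le G_j$ holds everywhere. Eqs. (7) and (6) use only this inequality and feasibility, so they give properties 2 and 3. □

**Examples.** The two networks below show that both hypotheses of Theorem 3 are needed. Each has three processes and one contaminant, with a load of 100 g/h in each process. Flowrates are in ton/h and concentrations in ppm. Repeating the same data for further contaminants gives multicomponent examples.

*(a) A fresh water user that does not discharge.* Let all inlet limits be 20 and all outlet limits 30. The total load of 300 g/h must leave in streams of concentration at most 30, so $W\ge10$. This bound is attained by the following network.

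| Process | Feed | Inlet | Outlet | Discharge |
|---|---|---|---|---|
| 1 | 5 fresh | 0 | 20 | 0 |
| 2 | 5 fresh, 5 from process 1 | 10 | 20 | 0 |
| 3 | 10 from process 2 | 20 | 30 | 10 |

The network is optimal, yet neither the head process 1 nor the intermediate process 2 is saturated.

The procedure of Theorem 4 uses $t=2/3$ at process 1 and then $t=1/2$ at process 2. In the resulting network each process takes $10/3$ of fresh water. Process 1 sends $5/3$ to each of the others, and process 2 sends 5 to process 3. All three outlets are at 30, and $W$ is still 10.

*(b) A discharging process that takes no fresh water.* Let process 1 have inlet limit 0 and outlet limit 10. Let processes 2 and 3 have inlet limit 20 and outlet limit 100. Every effluent is contaminated, so process 1 can take only fresh water, and $W\ge10$. This bound is attained as follows.

| Process | Feed | Inlet | Outlet | Discharge |
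|---|---|---|---|---|
| 1 | 10 fresh | 0 | 10 | 0 |
| 2 | 10 from process 1 | 10 | 20 | 5 |
| 3 | 5 from process 2 | 20 | 40 | 5 |

Process 2 is an intermediate partial wastewater provider in an optimal network, and it is not saturated.

## 4. Conclusions

For fixed loads, contaminant-free fresh water and unrestricted connections, the monotonicity and maximum outlet concentration conditions follow from one bypass identity. Running a process on fresh water alone gives monotonicity and the condition for head processes. Scaling its whole feed gives the condition for intermediate processes. In every optimum, monotonicity holds at discharging processes and saturation holds at discharging fresh water users. Whenever an optimum exists, there is one in which both hold throughout, so a design procedure may impose them everywhere without losing the minimum consumption.

## Notation

| Symbol | Meaning |
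|---|---|
| $A_j,\ B_j$ | maximum inlet and outlet concentrations, ppm |
| $I_j,\ C_j$ | inlet and outlet concentrations, ppm |
| $F_{i,r},\ F_j$ | flowrate from $i$ to $r$, and through $j$, ton/h |
| $G_j$ | least flowrate for operation on fresh water alone, ton/h |
| $L_j$ | contaminant loads, g/h |
| $W$ | total fresh water consumption, ton/h |

*Subscripts:* $d$, discharge; $i$, source; $j$, process; $k$, key component; $P_j$, precursors of $j$; $r$, destination; $s$, component; $w$, fresh water.
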